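# Convergence of Consensus-Based Primal-Dual Learning for Constrained Multi-Agent Markov Decision Processes Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence proofs for Lagrangian actor-critic methods commonly assume that the actor has a unique, continuous response to the multiplier. We prove that no exact, computable test on the model can replace this assumption. We study the consensus-based algorithm of Cui, Jia and Guan with tabular policies, a critic without approximation error, and step sizes $t^{-3/5}$, $t^{-9/10}$, $t^{-1}$ started at a large computable index. For every counter machine, we construct a problem with four states, two actions per agent, one constraint and no duality gap. With probability as close to one as desired, the algorithm simulates the entire run of the machine, despite its sampling noise. It converges to a feasible global optimum if the machine accepts, converges to an infeasible policy if the machine rejects, and oscillates forever otherwise. Hence convergence and feasibility of the limit are undecidable, and the time to permanent feasibility has no computable bound. The number of agents depends on the machine, unless the machine is encoded in the initial policy, in which case one fixed model suffices. The models are very large and are not generic.**

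***Index Terms*—Constrained Markov decision process, Multi-agent reinforcement learning, Primal-dual, Stochastic approximation, Undecidability.**

## I. Introduction

A constrained multi-agent Markov decision process (CMAMDP) describes a team that minimizes one long-run cost while keeping another within a budget. A standard learning method uses three time scales. A fast critic evaluates the policy, an actor descends the Lagrangian, and a slow multiplier responds to the constraint violation [2], [3].

Cui, Jia and Guan [1] decentralized this method so that the agents do not exchange policies. Their guarantee of a feasible limit has two conditions. The actor must have a unique stable point for each multiplier, with a constraint value that is continuous in the multiplier [1, Assumption 6]. The multiplier must also converge below its cap [1, Proposition 1]. Their experiments show both convergence and persistent oscillation. This raises the question of exactly which models lead to a feasible final policy.

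An answer may seem within reach. With tabular policies and an accurate critic, the actor follows the projected gradient flow of a rational function on a compact set. With one constraint, the slow variable is a scalar. Sampling noise might also be expected to destroy any delicate behavior.

This article shows that the question is undecidable, for a step-size schedule that satisfies the assumptions of [1]. First, we prove that the algorithm can simulate any counter machine, with high probability and for infinite time, starting from the uniform policy. Second, we obtain the same simulation in one fixed model by varying the initial policy. Third, we deduce that there is no computable bound on the time to permanent feasibility, and no complete system of certificates for the multiplier staying below its cap. Every model in the construction has a strictly feasible optimum and no duality gap, so the difficulty comes from the learning dynamics.

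## II. Literature Review

The algorithm of [1] combines the constrained actor-critic method [2], [3] with the networked critic of [4]. A related distributed method also assumes a unique, continuous actor response [5]. Two obstacles to such methods are known. Strong duality can fail for independently randomizing agents [6], [7], and primal-dual iterates can oscillate even with one agent [8]. Other algorithms reach approximate constrained equilibria under a constraint qualification [9], or approximate feasibility for a mixture of policies [10]. These results do not address whether the successful runs can be characterized.

Undecidability is classical for noiseless dynamical systems [11]–[13]. Our encoding of a counter by an exponentially small number comes from that literature, in particular [13]. There are also results that tolerate perturbations or concern random walks, but they use unbounded state spaces [14], [15]. On bounded spaces, persistent noise generally removes such computational power [16], [17].

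The closest results on learning are that online gradient descent can encode polynomial-space computations [18], and that continuous-time replicator dynamics in general matrix games are Turing complete [19]. Both concern deterministic dynamics. The use of one oscillating input to drive hysteretic elements through a finite automaton is known in mechanics [20].

In our construction the agents share one objective, the policy set is compact, and the updates use sampled data. The dual step generates the oscillating input itself. Unbounded memory is possible because the noise decays and each counter is rewritten whenever it is used. To our knowledge, undecidability has not previously been proved for a sampled actor-critic algorithm.

## III. Problem Formulation

There are $N$ agents, a finite state space, a transition kernel $P(s'|s,a)$, and local costs $c^i(s,a^i)$ and $g^i(s,a^i)$. Each agent has actions $\{0,1\}$. At state $s$, agent $i$ independently plays $1$ with probability $\theta^i_s\in[1/4,3/4]$. Let $\Theta$ be the resulting box and $\pi_\theta$ the joint policy. Let $J(\theta)$ and $G(\theta)$ be the long-run means of $N^{-1}\sum_i c^i$ and $N^{-1}\sum_i g^i$. The problem and its Lagrangian are

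$$\min_{\theta\in\Theta}J(\theta)\quad\text{s.t. }G(\theta)\le\bar G,\qquad L(\theta,\lambda)=J(\theta)+\lambda(G(\theta)-\bar G).\tag{1}$$

Algorithm 1 is [1, Algorithm 2] with linear critics. Here $\phi_t=\phi(s_t,a_t)$ is the feature vector, $c^i_t$ and $g^i_t$ are the costs at time $t$, and $\Gamma$ projects onto the relevant box.

**Algorithm 1.** For $t=t_0,t_0+1,\ldots$, observe $s_{t+1}$ and draw $a_{t+1}$ from $\pi_{\theta_t}$. Each agent performs steps 1–3 using the values held at the start of the iteration, and then step 4.

1. *Critic step.*
$$\begin{aligned}
&\mu^i\leftarrow\mu^i+\alpha_t(c^i_t-\mu^i),\quad \nu^i\leftarrow\nu^i+\alpha_t(g^i_t-\nu^i),\quad \upsilon^i\leftarrow\upsilon^i+\alpha_t(g^i_t-\upsilon^i),\\
&\omega^i\leftarrow\omega^i+\alpha_t[c^i_t-\mu^i+(\phi_{t+1}-\phi_t)^\top\omega^i]\phi_t,\\
&\psi^i\leftarrow\psi^i+\alpha_t[g^i_t-\nu^i+(\phi_{t+1}-\phi_t)^\top\psi^i]\phi_t.
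\end{aligned}$$
2. *Actor step.* $\theta^i\leftarrow\Gamma[\theta^i-\beta_t\,\phi_t^\top(\omega^i+\lambda^i\psi^i)\nabla_{\theta^i}\ln\pi^i_{\theta^i}(s_t,a^i_t)]$.
3. *Dual step.* $\lambda^i\leftarrow\Gamma[\lambda^i+\gamma_t(\upsilon^i-\bar G)]$, with projection onto $[0,\lambda_{\max}]$.
4. *Consensus step.* Average $\upsilon,\omega,\psi,\lambda$ across agents with a row-stochastic matrix $W_t$.

**Assumption 1.** *The features are the indicators of all state-action pairs except one. The critic variables and multipliers start at zero, $\lambda_{\max}=6$, and*

$$\alpha_t=t^{-3/5},\qquad\beta_t=t^{-9/10},\qquad\gamma_t=t^{-1}.$$

This assumption holds throughout. It satisfies the feature and step-size conditions of [1], and the critic can represent every action-value function up to a constant.

A *counter machine* is a finite program with finitely many nonnegative integer counters, initially zero. Its instructions increment a counter, branch on whether a counter is zero and decrement it if it is not, accept, or reject. Counter machines simulate Turing machines [21]. Thus halting is undecidable, and no decidable set contains all accepting machines while excluding all rejecting ones [22].

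## IV. Main Results

### A. Statements

**Theorem 1.** *From a counter machine $\mathcal M$ and a rational $\epsilon\in(0,1)$, one can compute an integer $t^*$ and a CMAMDP with rational data, four states and one constraint, with the following properties.*

*Every policy induces an irreducible, aperiodic chain. Some strictly feasible policy minimizes $L(\cdot,\lambda)$ over $\Theta$ for every $\lambda\in[0,6]$. In particular, (1) has no duality gap.*

*Let $t_0\ge t^*$, and choose any initial policy in a set that contains the uniform policy and at least $99\%$ of the volume of $\Theta$. For any matrices $W_t$, the agents hold a common multiplier $\lambda_t$, and with probability at least $1-\epsilon$:*

1. *If $\mathcal M$ accepts, then $\theta_t$ converges to a strictly feasible global optimum and $\lambda_t\to0$.*
2. *If $\mathcal M$ rejects, then $\theta_t$ converges to an infeasible policy and $\lambda_t\to6$.*
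3. *If $\mathcal M$ never halts, then neither sequence converges and $\limsup_tG(\theta_t)>\bar G$.*

*On the same event, $\sup_t\lambda_t<6$ in cases 1 and 3.*

**Theorem 2.** *There is one fixed CMAMDP of this kind such that, from $\mathcal M$ and $\epsilon$, one can compute a rational initial policy and an integer $t^*$ for which the same conclusions hold whenever $t_0\ge t^*$.*

Call an event *likely* if its probability is at least $0.99$.

**Corollary 1.** *Take a rational CMAMDP and $t_0$ as input, and start Algorithm 1 from the uniform policy.*

*(a) No decidable set separates the inputs for which convergence to a feasible optimum is likely from those for which nonconvergence is likely. The same holds with convergence to an infeasible policy in place of nonconvergence.*

*(b) There is no computable function $B$ of the input such that, whenever convergence to a strictly feasible optimum is likely, all iterates after time $B$ are feasible with probability at least $1/2$.*

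*(c) The inputs for which $\sup_{i,t}\lambda^i_t<\lambda_{\max}$ is likely are not recursively enumerable. Hence no sound system of checkable certificates covers them all.*

*These statements also hold for the model of Theorem 2, with the initial policy and $t_0$ as input.*

In the construction, one group of agents holds the current line of a program. Each swing of the multiplier releases this group into a new local minimum, which represents the next line. On the way, the group briefly changes the incentives of two otherwise indifferent agents, whose action probabilities store a counter.

### B. Registers and programs

A *register* is a point $X=(x,y)\in[-1/2,1/2]^2$. Let $\Psi^U_h$ be the projected gradient descent flow of $U$ on this square, run for time $h$. We use three potentials.

| Operation | $U$ | Effect of $\Psi^U_h$ |
|---|---|---|
| Reset | $-x-y$ | Raises both coordinates by $h$, up to $1/2$ |
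| Increment | $xy$ | Maps $(b,b)$ to $e^{-h}(b,b)$ |
| Decrement | $-xy$ | Maps $(b,b)$, $b>0$, to $\min\{1/2,be^h\}(1,1)$ |

Each flow is $e^h$-Lipschitz in the Euclidean norm, because $\nabla U$ is 1-Lipschitz and the normal cone is monotone. An operation consists of $r$ consecutive *pulses* of its potential, each of strength $\kappa$. The absolute constants $r$ and $\kappa$ are fixed in (10).

Give each counter of $\mathcal M$ a register $X$ and a spare register $X'$. The program first resets every register. It then executes each instruction on $X$ as follows:

1. Reset $X'$.
2. Test $X$. If it is positive, decrement $X$, increment $X'$, and repeat this step.
3. Reset $X$ and move the contents of $X'$ back in the same way, adding or omitting one increment as the instruction requires.

The first test determines any branch of $\mathcal M$. Expanding the operations gives a finite program whose lines are pulses, tests, accept and reject.

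Create two *main nodes* for each line, with signs $+$ and $-$. Arcs follow the program and always reverse the sign. A test has a *zero arc* and a *positive arc*. The nodes $(\text{accept},-)$ and $(\text{reject},+)$ are terminal, and each receives an arc from its copy of opposite sign. Put $U=0$ on every arc that is not a pulse. The start node is the first line with sign $+$.

A *life* of a register runs from a reset to its last use before the next reset. The program has the following property.

**(P)** In each life, all increments precede all decrements, zero is never decremented, and a test with outcome zero ends the life. A life that begins after $k$ arcs have been traversed contains at most $k+1$ increments.

### C. The Lagrangian

Subdivide each arc from $i_0$ to $i_4$ by three new nodes $i_1,i_2,i_3$. Give each of the resulting $N_c$ nodes a *control coordinate* $z_i\in[0,1]$. Identify the vertices of the control cube with sets of nodes.

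Let $u=\lambda-3\in[-3,3]$. For a main node and its outgoing arcs, put $\tau=\pm u$ according to the sign of the node. Assign energies along each arc as follows.

| Vertex | Energy |
|---|---|
| $v_0=\{i_0\}$ | $2\tau$ |
| $v_1=\{i_0,i_1\}$ | $\tau+2$, plus $1/4-x$ on a zero arc |
| $v_2=\{i_1\}$ | $\tau+1$ |
| $v_3=\{i_1,i_2\}$ | $-2\tau+5$ |
| $v_4=\{i_2\}$ | $-2\tau+4+\kappa U(X)$ |
| $v_5=\{i_2,i_3\}$ | $-2\tau+3$ |
| $v_6=\{i_3\}$ | $-2\tau+2$ |
| $v_7=\{i_3,i_4\}$ | $-2\tau+1$ |
| $v_8=\{i_4\}$ | $-2\tau$ |

Here $X=(x,y)$ is the register used by the line. The assignments agree at main nodes because signs alternate. Lower the energy of the terminal accepting vertex by a further $20$. All these energies have absolute value at most $30$. Every other vertex is a *wall*, with energy $H=10^6$. Each of $v_1,\ldots,v_7$ has exactly two neighbors in the cube that are not walls.

The *displacement* of a coordinate from a vertex $v$ is $1-z_i$ if $i\in v$, and $z_i$ otherwise. Let $\Delta(z)$ be the sum of the control displacements from the start vertex. Add $N_s=8(1+10HN_c)$ *start-up coordinates* in $[0,1]$, with mean $\bar z$. Write each register coordinate as $z_i-1/2$, so that all $N$ coordinates lie in $[0,1]$. With $E_v$ the energy of $v$, define

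$$E(z,u)=\sum_v m_z(v)E_v+(1-\bar z)\bigl(1+10H\Delta(z)\bigr),\qquad m_z(v)=\prod_{i\in v}z_i\prod_{i\notin v}(1-z_i).\tag{2}$$

The products range over control coordinates, and we call $m_z(v)$ the *weight* of $v$. The polynomial $E$ is affine in each variable separately. Put $E'(z)=\partial E/\partial u$, so that $|E'|\le2$ on the cube.

### D. The decision process

Use one agent per coordinate and states $\{0,1,2,3\}$. Every agent has costs $c^i=\mathbf 1\{s=1\}$ and $g^i=\mathbf 1\{s=2\}$, and $\bar G=1/16$.

From every state, the next state is $0$ with probability $1/2$. From state $0$, the next state is $1$ or $2$ with respective probabilities

$$P_c(a)=\tfrac18+\tfrac\sigma2E(2a-\tfrac12\mathbf 1,-3),\qquad P_g(a)=\tfrac18+\tfrac\sigma2E'(2a-\tfrac12\mathbf 1).$$

All remaining probability, from every state, goes to state $3$. Choose a rational $\sigma\in(0,10^{-3}]$ so small that $P_c$ and $P_g$ lie in $(0,1/4)$. The chain is then irreducible and aperiodic.

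**Lemma 1.** *With $z_i=2\theta^i_0-1/2$,*

$$L(\theta,\lambda)=\tfrac1{16}+\tfrac\sigma4E(z,\lambda-3),\qquad G(\theta)-\bar G=\tfrac\sigma4E'(z).\tag{3}$$

*Every policy with control at the terminal accepting vertex and $\bar z=1$ is strictly feasible and minimizes $L(\cdot,\lambda)$ for all $\lambda\in[0,6]$.*

*Proof.* State $0$ has stationary probability $1/2$, so $J=\mathbb E P_c(a)/2$ and $G=\mathbb E P_g(a)/2$. The variables $2a^i-1/2$ are independent with means $z_i$, which gives (3). The accepting energy is $-2u-20\le-14$, and its derivative in $u$ is $-2$. All other vertex energies are at least $-7$, and the last term of (2) is nonnegative. □

## V. Theoretical Analysis

Constants in $O(\cdot)$ may depend on the model and on $\epsilon$, but not on time. *Absolute* constants depend on none of these, nor on $\kappa$, $r$ or $\sigma$. We take $t_0$ sufficiently large throughout.

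### A. The critic step

All agents have the same costs and the same initial critic and multiplier. Their copies therefore stay equal, and the consensus step leaves them unchanged. The next proof uses standard temporal-difference estimates [23], [24].

**Lemma 2.** *With probability at least $1-\epsilon$,*

$$z_{t+1}=\Gamma[z_t-\sigma\beta_t\nabla_zE(z_t,u_t)+\xi_t],\qquad u_{t+1}=\Gamma[u_t+\tfrac\sigma4\gamma_tE'(z_t)+\xi'_t],\tag{4}$$

*where, in every coordinate of $\xi$ and also for $\xi'$,*

$$\Bigl|\sum_{t=l}^n\xi_t\Bigr|\le l^{-1/6}\qquad\text{for all }n\ge l\ge t_0.\tag{5}$$

*The policy parameters at states $s\ne0$ satisfy such a recursion with zero gradient.*

*Proof.* Temporarily truncate the actor's estimate $\phi_t^\top(\omega_t+\lambda_t\psi_t)$ to an interval $[-R,R]$. The increments of $\theta_t$ and $\lambda_t$ are then $O(\beta_t)$.

Let $\mathcal F_t$ be the history through $(s_t,a_t)$, and put $Y_t=(s_t,a_t,s_{t+1},a_{t+1})$. Given $\mathcal F_{t-2}$, the event $s_{t-1}=0$ has probability $1/2$, so $s_t$ has exactly the stationary law of $\theta_{t-2}$. Hence the conditional law of $Y_t$ is within $O(\beta_t)$ of its stationary law under $\theta_{t-2}$.

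The vector $\chi=(\mu,\omega,\nu,\psi)$ obeys $\chi_{t+1}=\chi_t+\alpha_tF(Y_t,\chi_t)$, where $F$ is affine in $\chi$. Its stationary mean is $-A_\theta(\chi-\chi^*_\theta)$. Here $\chi^*_\theta$ consists of $J$, $G$ and their action-value functions, normalized to vanish at the omitted pair. It is Lipschitz in $\theta$.

The matrix $A_\theta$ is block triangular. Its diagonal blocks are $1$ and $\mathbb E[\phi_t(\phi_t-\phi_{t+1})^\top]$. The quadratic form of the latter is $\frac12\mathbb E[(\omega^\top(\phi_t-\phi_{t+1}))^2]$, which is positive definite by irreducibility and the choice of features. Since $\Theta$ is compact, giving $\mu$ and $\nu$ large weights produces an inner product with $\langle e,A_\theta e\rangle\ge c_1\|e\|^2$ for all $\theta$, where $c_1>0$.

For $e_t=\chi_t-\chi^*_{\theta_t}$, we have

$$\|e_{t+1}\|^2\le\|e_t\|^2+2\alpha_t\langle e_t,F(Y_t,\chi_t)\rangle+O(\beta_t)\|e_t\|+O(\alpha_t^2)(1+\|e_t\|^2).$$

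Replacing $e_t,\chi_t$ by $e_{t-2},\chi_{t-2}$ changes the inner product by $O(\alpha_t)(1+\|e_t\|^2)$. Condition on $\mathcal F_{t-2}$, and apply Young's inequality with $\beta_t^2/\alpha_t=\alpha_t^2$. For $t\ge t_0+2$, this gives

$$\mathbb E\|e_{t+1}\|^2\le(1-c_1\alpha_t)\mathbb E\|e_t\|^2+O(\alpha_t^2).$$

Since $\alpha_t-\alpha_{t+1}=o(\alpha_t^2)$, induction yields

$$\mathbb E\|e_t\|^2\le C_1\exp\Bigl(-c_1\sum_{l=t_0}^{t-1}\alpha_l\Bigr)+O(\alpha_t),\tag{6}$$

where $C_1$ and $c_1$ do not depend on $R$.

We next remove the truncation. For large $t_0$, both $\mathbb E\sum_t\alpha_t\|e_t\|^2\le C_2$ and $\|e_{t+1}-e_t\|\le C_2\alpha_t(1+\|e_t\|)$ hold with $C_2$ independent of $R$. For large $R'$, a passage of $\|e_t\|$ from $R'$ to $2R'$ contributes at least $R'^2/(4C_2)$ to this sum. By Markov's inequality, we can fix $R'$ so that $\sup_t\|e_t\|\le2R'$ with probability at least $1-\epsilon/2$. Choose $R$ so that truncation is inactive whenever $\|e_t\|\le2R'$.

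Replacing $\chi_t$ by $\chi^*_{\theta_t}$ changes the actor's direction by $O(\|e_t\|)$. The new direction is bounded. By the policy gradient theorem [25], its mean given $\mathcal F_{t-2}$ is $\nabla_\theta L(\theta_t,\lambda_t)+O(\beta_t)$. Thus

$$\xi_t=\beta_t\bigl(M_t+O(\|e_t\|+\beta_t)\bigr),$$

where $M_t$ is bounded and, after the first two iterations, is a martingale difference along even times and along odd times. Also $\xi'_t=O(\gamma_t\|e_t\|)$.

By (6), $\mathbb E\sum_t t^{1/6}\beta_t(\|e_t\|+\beta_t)=O(t_0^{-1/30})$. Moreover, $\sum_t t^{1/3}\beta_t^2=O(t_0^{-7/15})$. By the inequalities of Markov and Doob, with probability at least $1-\epsilon/2$, all partial sums of $t^{1/6}\xi_t$ and $t^{1/6}\xi'_t$ have coordinates in $[-1/2,1/2]$. Summation by parts gives (5). □

The rest of the analysis is deterministic and uses only the conclusion of Lemma 2.

### B. The actor and dual steps

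**Lemma 3.** *Let $w_{t+1}=\Gamma[w_t-h_tf_t+\xi_t]$ on an interval $[0,\ell]$, where $h_t>0$ and (5) holds. If $f_t\ge f$ for $l\le t<n$, with $f$ of either sign, then*

$$w_n\le\Bigl(w_l-f\sum_{t=l}^{n-1}h_t\Bigr)_++l^{-1/6}.$$

*Proof.* Sum the recursion from the last time in $[l,n]$ at which $w_t=0$, or from $l$ if there is none. After that time, projection can only decrease the iterate. □

We measure durations in *actor time* $\sum\sigma\beta_t$. The *slope* of a displacement is the derivative of $E$ with respect to it, so a positive slope pushes it toward zero. The first term of (2) contributes the weighted average of the energy differences across that coordinate.

Call an index $T$ *ready* at a main node if:

- every control displacement from its vertex is at most $T^{-1/7}$;
- $\tau\le-1.7$ and $u\le2.1$;
- every start-up coordinate is within $t^{-1/7}$ of $1$ for all $t\ge T$.

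**Lemma 4.** *There are absolute constants $I\in(0,12]$, $C_0\ge1$ and $\kappa_0\in(0,1/12]$ such that the following holds for $\kappa\le\kappa_0$. Let $T$ be ready at a nonterminal node. At a test, suppose that $x\ge0.44$ or $|x|\le0.02$, and select the zero arc or the positive arc, respectively.*

*Then some $T'\ge e^{1000}T$ is ready at the end of the arc, and $u_t\le2.2$ on $[T,T']$. Up to an error of norm at most $T^{-1/25}$, a pulse maps its register $X$ to $\Psi^U_h(X)$, where*

$$|h-\kappa I|\le C_0\kappa^2,\qquad\text{and}\qquad |h-\kappa I|\le C_0\kappa^2\|X\|^2\ \text{ if }U=\pm xy.\tag{7}$$

*Every other register changes by at most $T^{-1/25}$, except possibly the tested register on a zero arc.*

*Proof.* Put $\delta=T^{-1/7}$ and $\eta=T^{-1/20}$, and write $E_j=E_{v_j}$. One iteration changes each coordinate by $O(\delta)$. The start-up term contributes $O(\delta)$ to each control slope. The bounds below are established together by induction on $t$.

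*Step 1: The control stays near the path.* For $j=1,\ldots,7$, the vertices $v_{j-1},v_j,v_{j+1}$ span a square whose fourth corner is a wall. In *stage* $j$, let $p$ and $q$ be the displacements from $v_j$ toward $v_{j-1}$ and $v_{j+1}$. Call the other control coordinates *idle*. Stage 1 begins at $T$. Each stage ends, and the next begins, when $q$ first reaches $3/4$.

Suppose that $q$ and the idle displacements are $O(\delta)$ when a stage begins. While the idle displacements remain $O(\delta)$, the slopes of $p$ and $q$ are

$$\begin{aligned}
f_p&=(1-q)(E_{j-1}-E_j)+q(H-E_{j+1})+O(\delta)\ge Hq-61,\\
f_q&=(1-p)(E_{j+1}-E_j)+p(H-E_{j-1})+O(\delta)\ge Hp-61.
\end{aligned}\tag{8}$$

By Lemma 3, either variable needs actor time at least $1/1300$ to rise from $0.05$ to $0.1$. While it is at least $0.05$, the other has slope greater than $4\cdot10^4$. Looking back to the last time it was below $0.05$, or to the beginning of the stage, we obtain

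$$p\ge0.1\ \Rightarrow\ q=O(\delta),\qquad q\ge0.1\ \Rightarrow\ p=O(\delta).\tag{9}$$

Flipping an idle coordinate turns $v_j$ into a wall. Its slope is therefore at least

$$H[(1-p)(1-q)-pq]-61=H(1-p-q)-61.$$

By (9), this is positive if $p\le0.8$. If $p>0.8$, then $q=O(\delta)$, and the slope is still positive under the following condition.

**(Q)** Every neighbor of $v_{j-1}$ other than $v_j$ has energy at least $E_{j-1}+0.1$.

As long as $p\le0.8$ or (Q) holds, Lemma 3 shows that no idle displacement grows by more than $\delta$ during the stage. By (9), the next stage begins with $p=1/4-O(\delta)$ and all other displacements $O(\delta)$.

*Step 2: The multiplier opens the arc.* Put $(\tau^-,\tau^+)=(1.75,1.85)$ on a zero arc, and $\tau^-=\tau^+=2$ otherwise. Consider stage 1 while $\tau\le\tau^++0.04$ and $t\le e^{50/\sigma}T$.

This takes actor time $O(T^{1/10})$, and the vertices outside the square have total weight $O(\delta)$. Each register therefore moves by $O(\delta T^{1/10})=o(1)$, apart from an upward drift of $x$ on a zero arc. Thus $x\ge0.4$ on a zero arc and $|x|\le0.1$ on a positive arc. It follows that

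$$\tau-\tau^+\le E_0-E_1\le\tau-\tau^-.$$

Neighbors of $v_0$ on incoming arcs exceed $E_0$ by $1$. The neighbor on an unselected test arc exceeds it by at least $0.11$. Hence (Q) holds.

The derivative of $E$ in $\tau$ is $2p(1-q)+(1-p)+O(\delta)$, which is at least $1/2$ by (9). It is also at most $2$. Up to an additive $O(\delta)$, the variable $\tau$ thus increases at a rate between $\sigma/8$ and $\sigma/2$ per unit of $\ln t$. In particular, the restriction $t\le e^{50/\sigma}T$ cannot be the first to fail.

Until $\tau$ reaches $\tau^--\eta$, the slope of $1-p$ is nonnegative by (8) and (9), since $\delta=o(\eta)$. The control therefore stays near $v_0$. If $\tau$ reaches $\tau^++2\eta$, then $f_p\ge\eta$ for the rest of the stage. After a further actor time $1/\eta$, we have $p\le\delta$ and hence $f_q\le-1/2$, so the stage ends within two more units. During actor time $O(1/\eta)$, the multiplier moves by $O(T^{-1/10}/\eta+\delta)=O(\eta)$.

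Stage 1 therefore ends before either restriction fails, with

$$\tau^--O(\eta)\le\tau\le\tau^++O(\eta).$$

Since $\tau$ has risen by more than $3$ and $\sigma\le10^{-3}$, the index is now at least $e^{1000}T$.

*Step 3: The control descends to the next node.* For $\tau\in[1.7,2.1]$, we have $E_j-E_{j+1}\ge1/2$ for $1\le j\le7$. In stages 2–7, (8) therefore gives $f_p\ge1/3$. Thus $p\le1/4+\delta$ throughout each stage, and $p\le\delta$ after one unit. From then on $f_q\le-1/3$. Each stage lasts at most four units, and $\tau$ changes by only $O(T^{-1/10})$.

On the last edge, the displacement from $v_8$ toward $v_7$ starts at most at $1/4$ and has slope at least $1/3$. Flipping any other coordinate either turns $v_8$ into a wall, or raises its energy by at least $1$ and turns $v_7$ into a wall. These slopes are at least $1/2$. After one more unit, at an index $T'=O(T)$, all displacements are at most $T^{-1/6}\le(T')^{-1/7}$. The new node has the opposite sign, so $T'$ is ready. The bounds on $\tau$ also give $u_t\le2.2$ throughout.

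*Step 4: All pulses have the same limiting length.* Outside stages 3–5, the vertex $v_4$ has weight $O(\delta)$. During these stages, all control coordinates except $(z_{i_1},z_{i_2},z_{i_3})$ are $O(\delta)$. On a pulse arc, $\tau=2+O(\eta)$.

Let $E^\circ$ be the function on $[0,1]^3$ that is affine in each variable, equals $3,1,0,-1,-2$ at $v_2,\ldots,v_6$, and equals $H$ at the other three vertices. Consider its projected gradient flow from $(1,3/4,0)$. The arguments of Steps 1 and 3 apply in continuous time with $\delta=0$. The flow passes through stages 3–5 within time $12$, and its third coordinate then stays at $1$. Let $m^\circ$ be the weight of $v_4$ along this flow, and define

$$I=\int_0^{12}m^\circ(t)\,dt.$$

This is an absolute constant. It is positive because $m^\circ=3/4$ when stage 4 begins.

Let $\bar U\le1$ be the maximum of $|U|$ during the actual stages 3–5. The actual drift of the three coordinates differs from $-\nabla E^\circ$ by at most $\kappa\bar U+O(\eta)$ in each coordinate. By Lemma 6 in the Appendix, the two paths stay within $C\kappa\bar U+O(\eta)$, where $C$ is absolute.

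Choose $\kappa_0$ so that this distance is below $0.1$. When the actual stage 5 ends, the reference path is within $0.1+O(\delta)$ of $(0,1/4,1)$. By the noiseless form of (9), its third coordinate is already $1$, so $m^\circ$ vanishes from then on. The integral of the actual weight $m$ over the three stages therefore satisfies

$$\Bigl|\int m-I\Bigr|\le C'\kappa\bar U+O(\eta),$$

where $C'$ is absolute.

During these stages, the register has drift $-\kappa m\nabla U+O(\delta)$. Lemma 6 and a time change show that it follows $\Psi^U$ for time $\kappa\int m$, up to $O(\delta)$. Apart from the upward drift on a zero arc, all other motion of any register over $[T,T']$ is $O(\delta T^{1/10})$.

For $U=\pm xy$, the flow fixes the origin and runs for time at most $1$. Hence $\bar U\le4\|X\|^2+O(\delta T^{1/10})$. Adjusting $\kappa\int m$ by $O(\eta+\delta T^{1/10})$ gives an $h$ satisfying (7). The total error is $O(T^{-3/70})$, which is at most $T^{-1/25}$. □

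### C. Reliability of the registers

Fix a rational $\kappa>0$ and an integer $r$ with

$$\kappa\le\min\{\kappa_0,\ I/(100C_0)\},\qquad4\le r\kappa I\le5.\tag{10}$$

Every pulse then has $0.99\kappa I\le h\le1.01\kappa I$.

**Lemma 5.** *If $T_0$ is ready at the start node, then the iterates traverse the arcs of the program's correct execution. After $k$ arcs, they are ready at an index $T_k\ge t_0e^{1000k}$.*

*Proof.* By Lemma 4 and induction, it suffices to check that a tested register has $x\ge0.44$ when its counter is zero, and $|x|\le0.02$ otherwise.

Consider the life containing the test, and suppose that it begins after $k$ arcs. Define an *ideal register* by applying the same flows for the same times, without the additive errors. By (P), the life has at most $2k+3$ operations. Each has total flow time at most $10$. The actual and ideal registers therefore differ by at most

$$D=e^{10(2k+3)}\sum_{l\ge k}(t_0e^{1000l})^{-1/25}\le2e^{30}t_0^{-1/25}e^{-20k}.\tag{11}$$

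The reset has flow time greater than $1$, so it takes the ideal register to $(1/2,1/2)$. Write $(b_j,b_j)$ for its value before the $j$th subsequent pulse, and $h_j$ for that pulse's flow time. By (P), $b_j$ first decreases geometrically and then increases geometrically, until it possibly returns to $1/2$. Summing through the first pulse that causes such a return gives

$$\sum_jb_j^2\le\frac{2\cdot(1/4)}{1-e^{-\kappa I}}\le\frac1{\kappa I}.$$

The actual register has squared norm at most $4b_j^2+2D^2$. For large $t_0$, (7), (10) and (11) give, uniformly in $k$,

$$\sum_j|h_j-\kappa I|\le\frac{4C_0\kappa}{I}+4C_0\kappa^2r(k+1)D^2\le0.05.$$

Before a return to $1/2$, the counter value $n$ is therefore represented by an ideal coordinate $b$ with

$$|\ln(2b)+nr\kappa I|\le0.1.\tag{12}$$

The same estimate holds within an operation, counting each pulse as $1/r$ of a unit. Hence a return can occur only during the decrement from one to zero, after which $b=1/2$.

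At a test, we thus have $b\ge e^{-0.1}/2>0.45$ if $n=0$, and $0<b\le e^{-3.9}/2<0.011$ if $n\ge1$. Taking $t_0$ large enough that $D\le0.005$ completes the induction. □

### D. Proofs of the main results

*Proof of Theorem 1.* Lemma 1 gives the stated properties of the optimization problem. Admit every initial policy with $\bar z\le0.6$. This includes the uniform policy. By Hoeffding's inequality, the excluded fraction of $\Theta$ is at most $e^{-N_s/50}<0.01$. Work on the event of Lemma 2.

For each start-up coordinate, the slope of $1-z_i$ always lies in $[1/N_s,1/8]$. Thus $\bar z\le3/4$ during the first unit of actor time. In that unit, every control displacement from the start vertex has slope at least $2.5H-(H+30)>2$, so it falls to at most $t_0^{-1/6}$.

During the next $N_s$ units, $u=-3+o(1)$. Every neighbor of the start vertex is then higher by at least $1$, and the start-up term only increases the control slopes. The control stays near that vertex while the start-up coordinates approach $1$. At every later index $t$, Lemma 3 applied to the preceding $N_s$ units puts these coordinates within $(t/2)^{-1/6}$ of $1$. We obtain a ready index $T_0$, and Lemma 5 applies.

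Suppose that $\mathcal M$ never halts. The signs at the indices $T_k$ alternate forever. Hence $\lambda_{T_k}$ is alternately at most $1.3$ and at least $4.7$. By (3), $G(\theta_{T_k})-\bar G=\pm\sigma/2+o(1)$ with alternating signs. Also $\lambda_t\le5.2$ throughout. This proves case 3.

Suppose that a terminal vertex is reached. Each of its neighbors is higher by at least $1$ for every $u\in[-3,3]$. Lemma 3 keeps the control near this vertex. Applied on $[t/2,t]$, it bounds the displacements by $O(t^{-1/6})$.

The register gradients are then $O(t^{-1/6})$, and $\sum_t\beta_tt^{-1/6}<\infty$. The register coordinates and the parameters at states $s\ne0$ thus follow projected recursions whose unprojected increments have a convergent sum. The argument of Lemma 3, with $f=0$ and in both directions, shows that they are Cauchy. Hence $\theta_t$ converges.

At the accepting vertex $E'=-2$, so $\lambda_t\to0$ and $\sup_t\lambda_t<6$. The limit is optimal and strictly feasible by Lemma 1. At the rejecting vertex $E'=2$, so $\lambda_t\to6$ and $G(\theta_t)\to\bar G+\sigma/2$.

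Finally, the construction is computable because $\kappa$ and $r$ are fixed numbers. Each requirement on $t_0$ compares a negative power of $t_0$ with a constant that is absolute or can be bounded from $\epsilon$ and the rational data. In Lemma 2, these bounds come from extrema of semialgebraic functions on $\Theta$. No requirement depends on the running time of $\mathcal M$. Thus $t^*$ is computable. □

*Proof of Theorem 2.* Apply the construction to a universal counter machine, whose first counter holds an input $n$ encoding $\mathcal M$. Omit the initial reset of that counter. Start the control at the start vertex and all start-up coordinates at $1$. Start the first register at a rational $(b,b)$ with $0<b\le1/2$ and

$$|\ln(2b)+nr\kappa I|\le0.01.$$

Such a $b$ is computable, because Lemma 6 gives a linear error bound for the projected Euler approximation of the flow defining $I$.

The index $t_0$ is ready. In Lemma 5, a life now holds at most $n+k+1$ units. This multiplies (11) by $e^{20n}$ and replaces $k+1$ by $n+k+1$ in the pulse count. A computably larger $t^*$ absorbs both changes. The initial error $0.01$ fits within (12). The remaining arguments are unchanged. □

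*Proof of Corollary 1.* Take $\epsilon=0.01$. A set as in (a) would either decide halting for machines without a reject instruction, or separate accepting from rejecting machines.

If an accepting execution has $k$ arcs, then $\theta_{T_{k-1}}$ is infeasible on the simulation event, and $T_{k-1}\ge k$. A function as in (b) would therefore bound the length of every accepting execution, which would decide acceptance.

Among the constructed inputs, the event in (c) is likely exactly when $\mathcal M$ does not reject. These machines are not recursively enumerable. Theorem 2 gives the same reductions for the fixed model. □

### E. Discussions on the scope

**Remark 1.** The critic enters only through Lemma 2. The theorems therefore also hold with exact gradients and constraint values, and with any estimator satisfying (4) and (5). One may also regard the team as a single agent whose action is a vector of independently drawn bits. The results then apply to a centralized Lagrangian actor-critic with this factored policy.

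**Remark 2.** The proof uses the stated step sizes and a large starting index. In particular, $\gamma_t=1/t$ makes the noise shrink geometrically from one program line to the next. The proof also uses exact ties, since the register agents are indifferent while the control rests. We make no claim about generic models or about every schedule allowed in [1]. The models violate Assumption 6 of [1], so there is no conflict with guarantees proved under that assumption. They are far too large for numerical experiments.

## VI. Conclusion

With tabular policies, one constraint and an admissible step-size schedule, consensus-based primal-dual learning can carry out an arbitrary computation in spite of its sampling noise. Whether it converges, and whether its limit is feasible, are therefore undecidable, even for problems with a strictly feasible optimum and no duality gap. Any decidable sufficient condition for its success must exclude some models on which it succeeds with high probability. Whether these questions become decidable for generic models remains open.

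## Appendix

Let $\mathcal R$ be the coordinatewise Skorokhod reflection map onto a box. It is Lipschitz in the uniform norm on right-continuous paths with left limits [26]. On step functions, it acts by successive projections.

**Lemma 6.** *Let $F(t,z)$ be bounded, measurable in $t$ and $\Lambda$-Lipschitz in $z$. Suppose that*

$$z=\mathcal R\Bigl(z(0)+\int_0^{\cdot}F(t,z(t))\,dt+\zeta\Bigr).$$

*Let $z^\circ$ be a projected flow of $F$, that is, a solution with $\zeta=0$. Then*

$$\sup_{[0,T]}\|z-z^\circ\|\le C\Bigl(\|z(0)-z^\circ(0)\|+\sup_{[0,T]}\|\zeta\|\Bigr),$$

*where $C$ depends only on $\Lambda$, $T$ and the dimension.*

*Proof.* Apply the Lipschitz property of $\mathcal R$ and then Gronwall's inequality. □

The piecewise constant interpolation of (4) in actor time has this form. The path $\zeta$ collects the partial sums of the noise, the integrated difference between the actual drift and $F$, and at most one step of drift.
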